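\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}

\title{Exact Limits on the Perturbation Period for Uniqueness in\\
Small-Amplitude, Low-Gain Extremum Seeking Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extremum seeking control (ESC) optimizes the steady state of an unknown plant by means of a periodic perturbation. Trollberg and Jacobsen showed that the plant dynamics can give the loop several stationary solutions although the optimum is unique. This paper determines how long the perturbation period $T$ must be to exclude this, on a compact operating window and for small amplitude and integral gain. We consider stable plants whose steady-state map has negative curvature. They are described by a decay rate $\lambda$ and by a condition number $\kappa$, which compares the curvature of the dynamic response with that of the steady-state map. We first show that the classical loop, with a sawtooth perturbation and the high-pass filter $s^2/(s+2\lambda)^2$, converges to a single stationary solution whenever
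\[
\kappa<\frac{\sinh\lambda T}{\lambda T},
\]
provided that the window covers an explicit bound on the deviation from the optimum. For a given plant this bound is exponentially small in $\lambda T$. We then prove that the threshold cannot be improved. Above it, every nontrivial choice of waveforms and linear filters has arbitrarily many exponentially stable stationary solutions on suitable plants with a quadratic steady-state map. The exact threshold is $\cosh(\lambda T/2)$ for perturbations with only odd harmonics, and $1+(\lambda T/\pi)^2$ for sinusoids. If the plant may contain a delay and a direct term, then non-uniqueness, without the claim of stability, extends to controllers of any structure that locate static quadratic optima by $T$-periodic solutions depending continuously on the output offset.
\end{abstract}

\noindent\emph{Keywords:} extremum seeking control; solution multiplicity; time-scale separation; fundamental limitations

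\section{Introduction}

Extremum seeking control steers a plant towards its best steady state by perturbing the input periodically and correlating the output with the perturbation. When the plant is dynamic, the standard remedy is to perturb it slowly. Krsti\'c and Wang \cite{kw} proved that a stable near-optimal solution then exists, and Tan, Ne\v si\'c and Mareels \cite{tnm06} obtained semi-global practical stability as the tuning parameters tend to zero. Bousquet and Slotine \cite{bs} used contraction estimates to guide the choice of frequency, while Moase and Manzie \cite{mm} showed that fast perturbations are possible for Wiener--Hammerstein plants, given some knowledge of the linear dynamics. For static maps, Karafyllis and Krsti\'c \cite{kk} recently proved that a single periodic solution attracts any prescribed interval of initial conditions when the amplitude and gain are small enough. This fails for general dynamic plants. Trollberg and Jacobsen \cite{tj} showed that stationarity is governed by the phase lag of the linearized plant, and found five coexisting solutions for a tubular reactor. That reactor has since served as a benchmark for a scheme that avoids demodulation altogether \cite{kim}. These works leave open how slow the perturbation has to be for the stationary solution to be unique, and whether the multiplicity can be designed away by other waveforms or filters.

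In this paper we answer both questions for small amplitude and gain, in the worst case over plants with a concave steady-state map, a given decay rate $\lambda$ and a given condition number $\kappa$, defined in \eqref{eq:kappa}. For large $\kappa$, the period needed for uniqueness on a compact window is
\[
\lambda T\sim\pi\alpha\kappa,\qquad \lambda T\sim\pi\sqrt\kappa,\qquad \lambda T\sim2\ln\kappa,\qquad \lambda T\sim\ln\kappa
\]
for, respectively, a sinusoid with high-pass break frequency $\alpha\omega$ as in \cite{tj}, a sinusoid with the best filter, a square wave with the best filter, and a sawtooth with the best filter. In the last three cases we find the threshold exactly, and no waveform or filter improves on the last. The ranking differs from that for convergence speed on static maps, where the square wave is best \cite{tnm08}. We are not aware of an earlier matching lower and upper bound on the period. The analytic tool is classical: the best recovery of a bounded analytic function from point values has an error given by a Blaschke product \cite{osipenko,mr}. Describing a plant by a gain bound on a shifted half-plane is borrowed from worst-case identification \cite{hjn}. What we add is that this recovery problem decides uniqueness in ESC, and that its solutions are realized exactly by simple loops.

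In Section 2 we extend the stationarity condition of \cite{tj} to general waveforms. In Section 3 we give three loops that recover the steady-state gradient optimally, and prove uniqueness for them. In Section 4 we construct plants which show that their thresholds are sharp. Section 5 proves the stability lemma that turns the stationarity condition into statements about the full nonlinear loop. Section 6 contains an example.

\section{A condition for stationarity}

In this section we define the plants and loops considered, and associate with them a scalar function whose zeros locate the stationary solutions.

\subsection{The class of plants}

As in \cite{kw,tj}, the plant is
\begin{equation}
\dot x=f(x,u),\qquad y=h(x),\qquad x\in\mathbf R^{n_x},\quad u,y\in\mathbf R,
\label{eq:plant}
\end{equation}
with $f$ and $h$ smooth. We fix $\lambda>0$ and a compact interval $U$, the operating window, and make two assumptions.
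\begin{itemize}
\item[(A1)] For each constant $u$ in a neighborhood of $U$, the plant has a globally asymptotically stable equilibrium $l(u)$, at which all eigenvalues of $\partial f/\partial x$ have real part less than $-\lambda$.
\item[(A2)] The steady-state map $J=h\circ l$ satisfies $J''<0$ on $U$, and has its maximum at an interior point $u^*$.
\end{itemize}
We call a transfer function \emph{admissible} if it is real, rational and proper, with all poles in $\Re s<-\lambda$, and we write
\[
\|H\|=\sup_{\Re s\ge-\lambda}|H(s)|.
\]
Let $G_u(s)$ be the transfer function of \eqref{eq:plant} linearized at $(l(u),u)$. Both $G_u$ and $\partial_uG_u$ are admissible, with $G_u(0)=J'(u)$ and $\partial_uG_u(0)=J''(u)$. The \emph{condition number} of the plant is
\begin{equation}
\kappa=\max_{u\in U}\frac{\|\partial_uG_u\|}{|J''(u)|}\ge1 .
\label{eq:kappa}
\end{equation}
It is finite and does not depend on the units of $u$ and $y$. It is large when the optimum is flat in comparison with the transient effects of the input. For a Hammerstein plant $y=H(s)[J(u)]$ with $H(0)=1$, it equals $\|H\|$.

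\subsection{The ESC loop with a general perturbation}

We consider the controller
\begin{equation}
u=\hat u+a\,d(t),\qquad \xi=F_L(s)\bigl[r(t)\,F_H(s)[y]\bigr],\qquad \dot{\hat u}=k\xi .
\label{eq:loop}
\end{equation}
The perturbation $d$ and the demodulation signal $r$ are piecewise continuous, with period $T=2\pi/\omega$ and Fourier coefficients $d_n$ and $r_n$. The filters are stable, real and rational. The high-pass filter is proper with $F_H(0)=0$, and the low-pass filter is strictly proper with $F_L(0)=1$. By a \emph{loop} we mean a choice of $d,r,F_H,F_L$. The amplitude $a>0$ and the gain $k>0$ will be taken small.

Put $s_n=in\omega$ and define
\begin{equation}
w_n=d_n\,r_{-n}F_H(s_n),\qquad \Lambda(H)=\sum_{n\ne0}w_nH(s_n),\qquad C(u)=\Lambda(G_u).
\label{eq:C}
\end{equation}
The \emph{weights} $w_n$ satisfy $w_{-n}=\bar w_n$, and $\sum|w_n|<\infty$ by the Cauchy--Schwarz inequality. We exclude the trivial case in which all weights vanish. For a set $S$ of positive integers, we say that the loop \emph{uses the harmonics} $S$ if $w_n=0$ whenever $|n|\notin S$.

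\subsection{Stationary solutions}

For frozen $\hat u$, the mean of $\xi$ is $aC(\hat u)$ to first order in $a$. When $d=r=\sin\omega t$ we have $C(u)=\frac12\Re\{F_H(i\omega)G_u(i\omega)\}$, so $C=0$ is the stationarity condition of \cite{tj}, and $C=C'=0$ is their condition for a fold. The following lemma, proved in Section 5, is all that we need about the nonlinear closed loop.

\begin{lemma}\label{lem:red}
Assume (A1). Let $I=[u_-,u_+]\subset U$ be such that $C'<0$ on $I$ and $C(u_-)>0>C(u_+)$, and let $\bar u$ be the zero of $C$ in $I$. Let $\mathcal K$ be a compact set of closed-loop states with $\hat u$ in the interior of $I$. Then, for all sufficiently small $a,k>0$, the closed loop has an exponentially stable $T$-periodic solution that attracts every solution starting in $\mathcal K$, at any initial time. Its component $\hat u$ tends uniformly to $\bar u$ as $a,k\to0$.
\end{lemma}

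\section{Recovering the steady-state gradient}

By \eqref{eq:C}, the loop sees $G_u$ only at the points $s_n$, $n\neq0$, whereas optimality concerns $G_u(0)$. The weights should therefore be chosen to extrapolate from the harmonics to zero frequency. We show below that three simple loops do so with a small error, and that this gives uniqueness.

\subsection{Three loops}

For a set $S$ of harmonics, let
\begin{equation}
B(s)=\prod_{n\in S}\frac{s^2+n^2\omega^2}{(s+2\lambda)^2+n^2\omega^2},\qquad
\beta_S=\frac1{B(0)}=\prod_{n\in S}\Bigl(1+\frac{\lambda^2T^2}{\pi^2n^2}\Bigr).
\label{eq:B}
\end{equation}
Each factor of $B$ has modulus one on the line $\Re s=-\lambda$ and at most one to the right of it. The zeros of $B$ are the points $s_n$ with $|n|\in S$, and they are simple. Euler's products for $\cosh$ and $\sinh$ give
\begin{equation}
B(s)=\frac{\cosh(sT/4)}{\cosh((s+2\lambda)T/4)}
\qquad\text{and}\qquad
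B(s)=\frac{(s+2\lambda)\sinh(sT/2)}{s\,\sinh((s+2\lambda)T/2)}
\label{eq:Bclosed}
\end{equation}
when $S$ consists of the odd and of all positive integers, respectively. Table~\ref{tab:loops} lists our three loops. In each, one signal serves for both perturbation and demodulation, and $F_L$ is arbitrary.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lllll}
\hline
 & $d(t)=r(t)$ on $[0,T)$ & $F_H(s)$ & $S$ & $\beta_S$\\
\hline
Sinusoid & $\sin\omega t$ & $\dfrac{s}{s+\omega_h}$, \ $\omega_h=\dfrac{\lambda\omega^2}{2\lambda^2+\omega^2}$ & $\{1\}$ & $1+\Bigl(\dfrac{\lambda T}{\pi}\Bigr)^2$\\
Square wave & $\operatorname{sgn}\sin\omega t$ & $\dfrac{s}{s+2\lambda}$ & odd & $\cosh\dfrac{\lambda T}{2}$\\
Sawtooth & $2t/T-1$ & $\dfrac{s^2}{(s+2\lambda)^2}$ & all & $\dfrac{\sinh\lambda T}{\lambda T}$\\[1ex]
\hline
\end{tabular}
\caption{The optimal loops and their thresholds.}
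\label{tab:loops}
\end{table}

\begin{lemma}\label{lem:quad}
For each loop in Table~\ref{tab:loops}, with $\beta=\beta_S$, there is a constant $\sigma>0$ such that
\begin{equation}
|H(0)-\sigma\Lambda(H)|\le\|H\|/\beta\qquad\text{for every admissible }H.
\label{eq:quad}
\end{equation}
\end{lemma}

\begin{proof}
Consider the kernel
\[
Q(s)=\frac{2\lambda}{s(s+2\lambda)B(s)} .
\]
Its poles in $\Re s\ge-\lambda$ are simple. One lies at $0$, with residue $\beta$. The others lie at $s_n$, $|n|\in S$, with residues
\begin{equation}
q_n=\frac{2\lambda}{s_n(s_n+2\lambda)B'(s_n)} .
\label{eq:qn}
\end{equation}
On the line $s=-\lambda+i\nu$ we have $|Q|=2\lambda/(\lambda^2+\nu^2)$, whose integral over $\nu$ is $2\pi$.

Integrate $QH$ around the rectangle with corners $-\lambda\pm i(j+\frac12)\omega$ and $j\pm i(j+\frac12)\omega$, where $j$ is a large integer. By \eqref{eq:B} and \eqref{eq:Bclosed}, $1/B$ is bounded on the top, bottom and right sides, uniformly in $j$. These sides have length $O(j)$ and $QH=O(j^{-2})$ on them, so their contribution vanishes as $j\to\infty$. The residue theorem gives
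\begin{equation}
\Bigl|\beta H(0)+\sum_{|n|\in S}q_nH(s_n)\Bigr|\le\|H\| .
\label{eq:res}
\end{equation}

It remains to compare the residues with the weights $w_n=|d_n|^2F_H(s_n)$. For $|n|\in S$, the three waveforms have $|d_n|^2=1/4$, $4/(\pi n)^2$ and $1/(\pi n)^2$. Using $n^2=-s_n^2/\omega^2$, we find
\begin{align*}
&\text{sinusoid:} & q_1&=-\frac{4\lambda^2}{\omega^2}\,\frac{2\lambda^2+\omega^2+i\lambda\omega}{4\lambda^2+\omega^2}, & w_1&=\frac{\omega(\omega+i\omega_h)}{4(\omega^2+\omega_h^2)},\\
&\text{square wave:} & q_n&=\frac{8\lambda\sinh(\lambda T/2)}{T\,s_n(s_n+2\lambda)}, & w_n&=-\frac{4\omega^2}{\pi^2s_n(s_n+2\lambda)},\\
&\text{sawtooth:} & q_n&=\frac{4\lambda^2\beta}{(s_n+2\lambda)^2}, & w_n&=-\frac{\omega^2}{\pi^2(s_n+2\lambda)^2}.
\end{align*}
In the first line, the choice $\omega_h/\omega=\lambda\omega/(2\lambda^2+\omega^2)$ gives $-q_1$ and $w_1$ the same argument. In all three cases, therefore, $q_n=-\beta\sigma w_n$ with $\sigma>0$ independent of $n$. Dividing \eqref{eq:res} by $\beta$ gives \eqref{eq:quad}.
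\end{proof}

\subsection{Uniqueness and deviation from the optimum}

Applied to $\partial_uG_u$, Lemma~\ref{lem:quad} rules out the fold condition. Applied to $G_{u^*}$, it locates the remaining solution.

\begin{theorem}\label{thm:unique}
Take a loop in Table~\ref{tab:loops}, with $\beta=\beta_S$, and a plant satisfying (A1) and (A2) with $\kappa<\beta$. Put
\[
\gamma=\frac{\|G_{u^*}\|}{\beta-\kappa},
\]
and assume that $|J'|>\gamma$ at both ends of $U$. Let $\mathcal K$ be any compact set of closed-loop states with $\hat u$ in the interior of $U$. Then, for all sufficiently small $a,k>0$, all solutions starting in $\mathcal K$ converge to one exponentially stable $T$-periodic solution. As $a,k\to0$, its input tends to a constant $\bar u$ with $|J'(\bar u)|\le\gamma$.
\end{theorem}

\begin{proof}
Since $C'(u)=\Lambda(\partial_uG_u)$, \eqref{eq:kappa} and \eqref{eq:quad} give
\begin{equation}
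\sigma C'(u)\le(1-\kappa/\beta)J''(u)<0,\qquad u\in U .
\label{eq:mono}
\end{equation}
Since $G_{u^*}(0)=0$, \eqref{eq:quad} also gives $|\sigma C(u^*)|\le\|G_{u^*}\|/\beta=(1-\kappa/\beta)\gamma$. Integrating \eqref{eq:mono} from $u^*$ shows that $\sigma C(u)-\sigma C(u^*)$ has the sign of $J'(u)$ and modulus at least $(1-\kappa/\beta)|J'(u)|$. Hence $C$ has the sign of $J'$ wherever $|J'|>\gamma$. So Lemma~\ref{lem:red} applies with $I=U$, and the zero of $C$ satisfies $|J'(\bar u)|\le\gamma$.
\end{proof}

In particular, no other periodic solution, of any period, passes through $\mathcal K$. The numerator of $\gamma$ measures the dynamic response that remains at the optimum, which in \cite{tj} distinguishes general plants from Hammerstein and Wiener plants. The deviation it causes is estimated there as proportional to $\omega$. With the sawtooth loop, the bound for a given plant is $\gamma\sim2\lambda Te^{-\lambda T}\|G_{u^*}\|$ as $T\to\infty$.

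\section{Solution multiplicity above the threshold}

We have seen that $\kappa<\beta_S$ suffices for uniqueness. In this section we show that no loop using the harmonics $S$ tolerates a larger condition number. The idea is to build a plant with two parallel branches. One carries the steady-state map but is invisible to the loop. The other is visible and carries a map with many local maxima.

\subsection{Plants with many stable solutions}

We say that a loop \emph{admits multiplicity below} $\kappa_0$ if the following holds for every integer $M$ and every window $U$ with $0$ in its interior. There is a plant \eqref{eq:plant} satisfying (A1) and (A2), with
\[
J(u)=-u^2/2,\qquad G_{u^*}\equiv0,\qquad\kappa<\kappa_0,
\]
such that, for all sufficiently small $a,k>0$, the closed loop has at least $M$ exponentially stable $T$-periodic solutions with $\hat u(t)\in U$. Since $G_{u^*}\equiv0$, the condition in Theorem~\ref{thm:unique} on the ends of $U$ plays no part for these plants.

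\begin{theorem}\label{thm:mult}
Consider any loop \eqref{eq:loop} that uses the harmonics $S$ and whose weights are not all zero.
\begin{itemize}
\item[(a)] The loop admits multiplicity below every $\kappa_0>\beta_S$. In particular, it does so below every $\kappa_0>\sinh(\lambda T)/(\lambda T)$.
\item[(b)] Let $S$ be one of the sets in Table~\ref{tab:loops}. Unless the weights are a real multiple of those of the corresponding loop in the table, the loop admits multiplicity below some $\kappa_0<\beta_S$.
\end{itemize}
\end{theorem}

Thus the three thresholds are exact, and the weights that attain them are unique up to scale. The second row of the table limits every perturbation with $d(t+T/2)=-d(t)$, including the triangle wave. Both parts of the theorem rest on the following construction.

\begin{lemma}\label{lem:blind}
Suppose that there are admissible $H_j$ with $H_j(0)=1$, $\limsup_j\|H_j\|<\kappa_0$ and $\Lambda(H_j)\to0$. Then the loop admits multiplicity below $\kappa_0$.
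\end{lemma}

\begin{proof}
For $j>\lambda$, the lag $j/(s+j)$ has norm $j/(j-\lambda)$, and it tends to $1$ at every $s_n$. By dominated convergence, multiplying $H_j$ by this lag preserves the hypotheses. We may thus take $H_j$ strictly proper.

The function $\sum_nw_n/(\omega_0+s_n)$ of $\omega_0$ is meromorphic and has at least one pole, so its zeros are isolated. We can hence choose $\omega_0>\lambda$ such that the visible branch $H_v(s)=\omega_0/(s+\omega_0)$ has $\Lambda(H_v)\ne0$. Put $\tau_j=\Lambda(H_j)/\Lambda(H_v)$, which tends to zero. For large $j$, the function $H_b=(H_j-\tau_jH_v)/(1-\tau_j)$ is admissible and strictly proper, with
\begin{equation}
H_b(0)=1,\qquad\Lambda(H_b)=0,\qquad\|H_b\|<\kappa_0 .
\label{eq:Hb}
\end{equation}

Now consider the plant
\begin{equation}
y=H_b(s)\bigl[-\tfrac12u^2-\psi(u)\bigr]+H_v(s)\bigl[\psi(u)\bigr],\qquad
\psi(u)=\varepsilon N^{-2}\cos Nu .
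\label{eq:counter}
\end{equation}
With minimal realizations of the two branches, it has the form \eqref{eq:plant} and satisfies (A1). Its steady-state map is $-u^2/2$, and
\[
G_u=-uH_b+\psi'(u)(H_v-H_b).
\]
Consequently $G_0\equiv0$ and $\kappa\le\|H_b\|+|\varepsilon|\,\|H_v-H_b\|$. Choose $\varepsilon$ with the sign of $\Lambda(H_v)$, and so small that this bound is less than $\kappa_0$. The choice does not depend on $N$. By \eqref{eq:Hb},
\[
C(u)=-\varepsilon\Lambda(H_v)N^{-1}\sin Nu .
\]
This function has a zero with negative slope at every multiple of $2\pi/N$. For large $N$, at least $M$ of these lie in the interior of $U$. Apply Lemma~\ref{lem:red} to disjoint intervals around them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
Let $B_j$ be the product of the factors in \eqref{eq:B} with $n\le j$. It is admissible, $\|B_j\|=1$, and $B_j(0)\ge1/\beta_S$.

(a) Take $H_j=B_j/B_j(0)$. Then $\|H_j\|\le\beta_S$ and $|\Lambda(H_j)|\le\beta_S\sum_{|n|>j}|w_n|\to0$, so Lemma~\ref{lem:blind} applies.

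(b) Consider the real vector space of finite sums $R(s)=\sum_{|n|\in S}\rho_n/(s-s_n)$ with $\rho_{-n}=\bar\rho_n$. On it, define the real functionals
\[
\ell_1(R)=\sum_nw_nB'(s_n)\rho_n,\qquad
\ell_2(R)=R(0)-R(-2\lambda)=-\sum_nq_nB'(s_n)\rho_n ,
\]
where the last equality follows from \eqref{eq:qn}. By hypothesis $(w_n)$ is not a real multiple of $(q_n)$, so the functionals are linearly independent. Fix $R$ with $\ell_1(R)=0$ and $\ell_2(R)=1$. For $\epsilon>0$ and large $j$, let
\[
\tilde H_j(s)=B_j(s)\bigl(1+\epsilon[R(s)-R(-s-2\lambda)]\bigr).
\]
The zeros of $B_j$ cancel the poles of $R(s)$, and the poles of $R(-s-2\lambda)$ have real part $-2\lambda$. Hence $\tilde H_j$ is admissible.

On the line $\Re s=-\lambda$ we have $-s-2\lambda=\bar s$, so the square bracket is bounded and purely imaginary there. The maximum principle gives $\|\tilde H_j\|\le1+O(\epsilon^2)$, uniformly in $j$. Moreover, $\tilde H_j(0)\ge(1+\epsilon)/\beta_S$. For $|n|\in S$ we have $\tilde H_j(s_n)\to\epsilon B'(s_n)\rho_n$, and so $\Lambda(\tilde H_j)\to\epsilon\ell_1(R)=0$ by dominated convergence. For small $\epsilon$, the functions $H_j=\tilde H_j/\tilde H_j(0)$ therefore satisfy the hypotheses of Lemma~\ref{lem:blind} with some $\kappa_0<\beta_S$.
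\end{proof}

\subsection{A lower bound on the deviation}

The same branches show that the deviation bound in Theorem~\ref{thm:unique} is nearly attained. Take any loop that uses the harmonics $S$ and has $\Lambda(1)>0$, so that it climbs static maps. For large $\omega_0$ we have $\Lambda(H_v)>0$, and $\|H_v\|$ is as close to $1$ as we wish. We may then choose $H_b$ as in \eqref{eq:Hb}, with $\kappa_0$ as close to $\beta_S$ as we wish. For $\theta>0$, consider
\[
y=H_v(s)\bigl[-\tfrac12u^2\bigr]+\theta H_b(s)[u]
\]
on a window with $0$ and $\theta$ in its interior. Here $u^*=\theta$, $\kappa=\|H_v\|$, $G_{u^*}=\theta(H_b-H_v)$ and $C(u)=-\Lambda(H_v)u$. By Lemma~\ref{lem:red}, the loop settles at $\bar u=0$ in the limit $a,k\to0$, and there
\[
|J'(\bar u)|=\theta\ge\frac{\|G_{u^*}\|}{\|H_b\|+\|H_v\|}.
\]
Thus no such loop allows the denominator $\beta_S-\kappa$ of $\gamma$ to be replaced by a number larger than $\beta_S+1$, even for $\kappa$ close to one.

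\subsection{The conventional tuning}

In \cite{tj} the perturbation is sinusoidal and $F_H=s/(s+\alpha\omega)$, with $\alpha>0$ fixed. Then $\Lambda(H)$ is a positive multiple of $\Re\{(1+i\alpha)H(i\omega)\}$. We determine the threshold of this loop as $\nu=\omega/\lambda\to0$.

The variable $z=s/(s+2\lambda)$ maps $\Re s>-\lambda$ onto the unit disc, and takes $i\omega$ to $z_1=i\nu/2+O(\nu^2)$. Let $H$ be admissible with $H(0)=1$ and $\|H\|\le\kappa$. Its Taylor coefficients in $z$ are real and at most $\kappa$ in modulus, so
\[
\Re\{(1+i\alpha)H(i\omega)\}\ge1-\kappa\bigl(\alpha\nu/2+O(\nu^2)\bigr).
\]
Taking $H=\partial_uG_u/J''(u)$ shows that $C'<0$ on $U$ when $\kappa<2/(\alpha\nu)-O(1)$. Lemma~\ref{lem:red} then gives convergence to a single solution, provided that $C$ changes sign in $U$.

Conversely, the function $H=1-z/\Re\{(1+i\alpha)z_1\}$ has $H(0)=1$, $\Lambda(H)=0$ and $\|H\|=2/(\alpha\nu)+O(1)$, so Lemma~\ref{lem:blind} applies to it. The threshold of the conventional tuning is hence
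\[
\frac{\lambda T}{\pi\alpha}+O(1)\qquad\text{as }\lambda T\to\infty\text{ with }\alpha\text{ fixed}.
\]
It grows linearly with the period, while that of the sawtooth loop grows exponentially.

\subsection{Controllers of arbitrary structure}

One may ask whether a nonlinear controller, a large amplitude or a high gain can pass the threshold $\sinh(\lambda T)/(\lambda T)$. For uniqueness of $T$-periodic solutions the answer is no, if the plant may contain a delay and a direct term. Such a plant is not of the form \eqref{eq:plant}, but $G_u$ and $\kappa$ are defined for it as before.

Let a controller be any system that receives $y$ and produces $u$. We call it \emph{$\delta$-accurate with period $T$} if, for all real $\theta$ and $y_0$, its closed loop with the static map
\begin{equation}
y=y_0-\tfrac12(u-\theta)^2
\label{eq:static}
\end{equation}
has a $T$-periodic solution with $|u(t)-\theta|\le\delta$, whose mean input $\bar u(\theta,y_0)$ is continuous in $y_0$. The continuity is automatic if the controller removes constant offsets from $y$.

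\begin{theorem}\label{thm:any}
Let $\beta=\sinh(\lambda T)/(\lambda T)$, $\kappa_0>\beta$ and $\delta>0$. There is an exponentially stable plant, with delay $T$ and a direct term, such that $J(u)=-u^2/2$ and $\sup_{u\in\mathbf R}\|\partial_uG_u\|<\kappa_0$, and on which every controller that is $\delta$-accurate with period $T$ has infinitely many $T$-periodic solutions.
\end{theorem}

\begin{proof}
With $m=e^{-2\lambda T}$, let $\eta=D[g]$ be the linear system
\begin{equation}
\eta(t)=m\,\eta(t-T)+(1-m)\Bigl(\frac1T\int_{t-T}^tg(\tau)\,d\tau+\frac{g(t)-g(t-T)}{2\lambda T}\Bigr).
\label{eq:D}
\end{equation}
Its free response decays at the rate $2\lambda$. Its transfer function is $\beta B(s)$, where $B$ is the second function in \eqref{eq:Bclosed}. Hence $D(0)=1$ and $\|D\|=\beta$. If $g$ is $T$-periodic, then the constant $\eta$ equal to the mean of $g$ solves \eqref{eq:D}.

Choose $\varepsilon>0$ with $\beta+\varepsilon(1+\beta)<\kappa_0$. For sufficiently large $L>2\delta$ there is a smooth, even, $L$-periodic function with zero mean and values in $[-1,\varepsilon]$ that equals $-1$ on $[-\delta,\delta]$. Integrating it twice from $0$ gives an $L$-periodic function $\phi$ with $-1\le\phi''\le\varepsilon$ and $\phi(u)=-u^2/2$ for $|u|\le\delta$. The plant is
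\[
y=\phi(u)+D\bigl[-\tfrac12u^2-\phi(u)\bigr].
\]
It has $J(u)=-u^2/2$ and $\partial_uG_u=\phi''-(1+\phi'')D$. The norm of the latter is at most $\beta$ where $\phi''\le0$, and at most $\beta+\varepsilon(1+\beta)$ elsewhere.

Let $\theta$ be a multiple of $L$, and let $u$ be $T$-periodic with mean $\bar u$ and $|u-\theta|\le\delta$. Then $-u^2/2-\phi(u)=\theta^2/2-\theta u$, so the plant has the periodic response
\[
y=\tfrac12\theta^2-\theta\bar u-\tfrac12(u-\theta)^2 .
\]
This is the response of \eqref{eq:static} with $y_0=\theta^2/2-\theta\bar u$. The map $y_0\mapsto\theta^2/2-\theta\bar u(\theta,y_0)$ is bounded and continuous, so it has a fixed point. For this $y_0$, the controller's periodic solution with \eqref{eq:static} is also a solution with our plant. Different multiples of $L$ give different solutions, since $L>2\delta$.
\end{proof}

Theorem~\ref{thm:any} makes no claim about the stability of these solutions. The idea of a term that has no effect on $T$-periodic orbits is familiar from delayed feedback control \cite{pyragas}. Here it also has a physical counterpart. In the reactor of \cite{tj}, before spatial discretization, the outlet concentration depends only on the residence time $\tau$, defined by $\int_{t-\tau}^tv=1$ for the flow velocity $v$. Linearization gives the transfer function $J'(v)(1-e^{-s\tau})/(s\tau)$, which for $\tau=T$ contains the same moving average as \eqref{eq:D}.

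\section{Stability and attraction of the stationary solutions}

We now prove Lemma~\ref{lem:red}. The proof combines standard averaging \cite{khalil} with a contraction argument \cite{ls}. We give it in full, since we need uniqueness in the whole interval and since $a$ and $k$ tend to zero independently.

\paragraph{Coordinates.}
Collect the states of the plant and the two filters in $X$, so that $\dot X=\Phi(X,u,t)$ and $\xi=c^\top X$. The function $\Phi$ is smooth in $(X,u)$ and depends on $t$ only through the factor $r(t)$. Since $F_H(0)=0$, each constant $u$ gives an equilibrium $X_0(u)$ that does not depend on $t$, and $c^\top X_0(u)=0$.

Let $A(u,t)$ and $b(u)$ be the derivatives of $\Phi$ with respect to $X$ and $u$ at this equilibrium. The matrix $A$ is bounded and block triangular, and its diagonal blocks are Hurwitz and independent of $t$. Solve a Lyapunov equation for each block, and give the solutions weights that decrease fast enough along the cascade. This yields a smooth matrix $P(u)>0$ with
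\begin{equation}
Z^\top(PA+A^\top P)Z\le-2|Z|^2
\label{eq:lyap}
\end{equation}
for all $Z$, all $t$ and all $u$ near $I$.

Let $p(u,t)$ be the $T$-periodic solution of $\partial_tp=Ap+b\,d(t)$. It is smooth in $u$. By Parseval's formula and $F_L(0)=1$, the mean of $c^\top p(u,\cdot)$ is $C(u)$. Hence $\Gamma(u,t)=\int_0^t(c^\top p(u,\tau)-C(u))\,d\tau$ is $T$-periodic. With $\mu=ak$, define $Z$ and $v$ by
\[
X=X_0(\hat u)+a\bigl(p(\hat u,t)+Z\bigr),\qquad v=\hat u-\mu\Gamma(\hat u,t).
\]
For small $\mu$ this is a periodic change of coordinates. We have $\dot{\hat u}=\mu c^\top(p+Z)$, and Taylor's formula gives $\Phi=a(A(p+Z)+bd)+O(a^2)$. Therefore
\begin{equation}
\dot Z=A(v,t)Z+O(a+k),\qquad \dot v=\mu\bigl(C(v)+c^\top Z+O(\mu)\bigr).
\label{eq:normal}
\end{equation}
For bounded $Z$, these estimates hold uniformly in $t$, and they also hold for the first derivatives of the remainders with respect to $(Z,v)$.

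\paragraph{Contraction.}
Let $V=Z^\top P(v)Z$ and $\Sigma=\{(Z,v):v\in I,\ V\le\rho^2\}$, where $\rho\le1$. For bounded $Z$, \eqref{eq:lyap} and \eqref{eq:normal} give
\begin{equation}
\dot V\le-2|Z|^2+O(a+k).
\label{eq:V}
\end{equation}
Choose first $\rho$ and then $a,k$ small. Then $\dot v$ has the sign of $C$ at the ends of $I$, and $\dot V<0$ where $V=\rho^2$. So the flow maps $\Sigma$ into its interior.

Let $(\delta Z,\delta v)$ solve the variational equation along a solution in $\Sigma$, and put $\zeta=(\delta Z^\top P(v)\,\delta Z)^{1/2}$. From \eqref{eq:lyap}, \eqref{eq:normal} and $C'<0$, the upper right derivatives satisfy
\[
\tfrac{d}{dt}\zeta\le-c_1\zeta+M(\rho+a+k)|\delta v|,\qquad
\tfrac{d}{dt}|\delta v|\le\mu\bigl(-c_2|\delta v|+M\zeta\bigr),
\]
with positive constants $c_1,c_2,M$ independent of $\rho,a,k$. The norm $W=|\delta v|+2M\mu\zeta/c_1$ hence obeys
\[
\tfrac{d}{dt}W\le-\mu\Bigl(c_2-\frac{2M^2}{c_1}(\rho+a+k)\Bigr)|\delta v|-M\mu\zeta\le-c_3\mu W
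\]
for some $c_3>0$, when $\rho,a,k$ are small.

The flow thus shortens every curve in $\Sigma$ exponentially, if length is measured by $W$. The set $\Sigma$ is diffeomorphic to the product of a closed ball and an interval, so it is complete in the resulting metric. The period map is a contraction of $\Sigma$. Its unique fixed point is interior, and gives an exponentially stable $T$-periodic solution that attracts $\Sigma$. Repeating the argument with a smaller interval around $\bar u$ and a smaller $\rho$ produces the same solution, by uniqueness. Hence $\hat u\to\bar u$ uniformly as $a,k\to0$.

\paragraph{Entry into $\Sigma$.}
Let $e=X-X_0(\hat u)$. For small $e$ we have
\[
\dot e=A(\hat u,t)e+O(|e|^2+k|e|+a),\qquad\dot{\hat u}=kc^\top e .
\]
By \eqref{eq:lyap}, there is a neighborhood $\mathcal N$ of $e=0$, independent of small $a$ and $k$, such that a solution in $\mathcal N$ at time $t_1$ satisfies
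\begin{equation}
|e(t)|\le M'\bigl(\exp(-c_4(t-t_1))+a\bigr)
\label{eq:e}
\end{equation}
for as long as $\hat u\in I$. A solution starting in $\mathcal K$ now passes through three stages.

First, for $a=k=0$ it reaches the interior of $\mathcal N$, since the plant is globally asymptotically stable and is followed by stable linear filters. By continuous dependence and compactness of $\mathcal K\times[0,T]$, this remains true for small $a,k$, with uniform bounds on the entry time and on the state. Meanwhile $\hat u$ moves by $O(k)$.

Second, after a further time $c_4^{-1}\ln(1/a)$, \eqref{eq:e} gives $|e|\le2M'a$. Integrating \eqref{eq:e} shows that $\hat u$ again moves by $O(k)$, because $a\ln(1/a)\le1$.

Third, $Z$ is from then on bounded independently of $a$ and $k$. By \eqref{eq:V}, $V\le\rho^2$ after a further bounded time, during which $\hat u$ moves by $O(\mu)$.

The total motion of $\hat u$ is $O(k)$, and $v-\hat u=O(\mu)$. For small $k$, both $\hat u$ and $v$ therefore stay in $I$ throughout, and the solution enters $\Sigma$. This proves Lemma~\ref{lem:red}. \qed

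\section{Example: three perturbations applied to a third-order plant}

Let $\lambda=\omega=1$ and $U=[-1,1]$. The thresholds in Table~\ref{tab:loops} are then $5$, $\cosh\pi\approx11.6$ and $\sinh(2\pi)/(2\pi)\approx42.6$. Consider the plant \eqref{eq:counter} with
\[
H_v(s)=\frac{11}{s+11},\qquad H_b(s)=\frac{5(s^2+1)}{s^2+4s+5}\,H_v(s),\qquad\varepsilon=\frac12,\qquad N=20 .
\]
The two branches share a lag, so the plant has order three. Its poles are $-11$ and $-2\pm i$ at every operating point, and its steady-state map is $-u^2/2$. We have $\|H_v\|=1.1$, $\|H_b\|\le5.5$ and $\partial_uG_u=-(1+\psi'')H_b+\psi''H_v$ with $|\psi''|\le\frac12$. Hence
\[
\kappa\le1.5\cdot5.5+0.5\cdot1.1=8.8 .
\]

Apply first the sinusoidal loop with $F_H=s/(s+\omega_h)$ and any $\omega_h>0$. Since $H_b(\pm i)=0$,
\[
C(u)=-\frac{11(11+\omega_h)}{244(1+\omega_h^2)}\cdot\frac{\sin20u}{40}.
\]
For small $a$ and $k$ the loop has seven exponentially stable solutions, near $u=j\pi/10$ for $j=-3,\dots,3$. Six of them are unrelated to the optimum. Increasing $N$ gives as many as we like, without changing the order of the plant or the bound on $\kappa$.

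Now keep the period and use the square-wave or the sawtooth loop of Table~\ref{tab:loops}. Both thresholds exceed $8.8$, and $G_{u^*}\equiv0$. By Theorem~\ref{thm:unique}, for small $a$ and $k$ each of these loops converges to a single solution, which tends to the optimum as $a,k\to0$.

Table~\ref{tab:periods} shows how the difference grows with the condition number.

\begin{table}[ht]
\centering
\begin{tabular}{rrrr}
\hline
$\kappa$ & Sinusoid & Square wave & Sawtooth\\
\hline
10 & 9.4 & 6.0 & 4.5\\
100 & 31.3 & 10.6 & 7.3\\
1000 & 99.3 & 15.2 & 9.9\\
\hline
\end{tabular}
\caption{The critical value of $\lambda T$, obtained by solving $\beta_S=\kappa$.}
\label{tab:periods}
\end{table}

\section{Conclusions and discussion}

Trollberg and Jacobsen \cite{tj} showed that a unique steady-state optimum does not imply a unique stationary solution of the ESC loop. For plants satisfying (A1) and (A2), and for small amplitude and gain, we have found how much time-scale separation restores uniqueness. Much of the multiplicity can be designed away: a sawtooth and a second-order high-pass filter reduce the required period from linear to logarithmic in the condition number. The rest cannot. Once $\kappa$ exceeds $\sinh(\lambda T)/(\lambda T)$, a plant can hide its steady-state curvature from the harmonics of the perturbation, and any loop of the form \eqref{eq:loop} can be given arbitrarily many stable solutions.

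The thresholds are worst-case statements, and a particular plant may have a unique solution at a much shorter period. The optimal filters require a lower bound $\lambda$ on the decay rate. For the reactor of \cite{tj}, whose map is not concave everywhere and whose dynamics slow down with the feed rate, Theorem~\ref{thm:unique} applies only on windows where (A1) and (A2) hold. Finally, the admissible values of $a$ and $k$ depend on the plant, and we have not estimated them. Our results therefore concern the period and not the settling time. It remains open which waveform is best when the integral gain is also pushed to its limit.

\begin{thebibliography}{99}

\bibitem{bs} G. Bousquet and J.-J. Slotine. Large gain stability of extremum seeking and higher-order averaging theory. arXiv:1303.4474, 2013.

\bibitem{hjn} A. J. Helmicki, C. A. Jacobson, and C. N. Nett. Control oriented system identification: a worst-case/deterministic approach in $H_\infty$. \emph{IEEE Transactions on Automatic Control}, 36:1163--1176, 1991.

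\bibitem{kk} I. Karafyllis and M. Krsti\'c. On the existence of periodic solutions with applications to extremum-seeking. arXiv:2602.13615, 2026.

\bibitem{khalil} H. K. Khalil. \emph{Nonlinear Systems}. Prentice Hall, third edition, 2002.

\bibitem{kim} H. Kim. Output-feedback integral sliding-mode extremum seeking with super-twisting differentiation. arXiv:2611.08345, 2026.

\bibitem{kw} M. Krsti\'c and H.-H. Wang. Stability of extremum seeking feedback for general nonlinear dynamic systems. \emph{Automatica}, 36:595--601, 2000.

\bibitem{ls} W. Lohmiller and J.-J. E. Slotine. On contraction analysis for non-linear systems. \emph{Automatica}, 34:683--696, 1998.

\bibitem{mr} C. A. Micchelli and T. J. Rivlin. A survey of optimal recovery. In \emph{Optimal Estimation in Approximation Theory}, pages 1--54. Plenum, 1977.

\bibitem{mm} W. H. Moase and C. Manzie. Fast extremum-seeking for Wiener--Hammerstein plants. \emph{Automatica}, 48:2433--2443, 2012.

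\bibitem{osipenko} K. Yu. Osipenko. Best approximation of analytic functions from information about their values at a finite number of points. \emph{Mathematical Notes}, 19:17--23, 1976.

\bibitem{pyragas} K. Pyragas. Continuous control of chaos by self-controlling feedback. \emph{Physics Letters A}, 170:421--428, 1992.

\bibitem{tnm06} Y. Tan, D. Ne\v si\'c, and I. Mareels. On non-local stability properties of extremum seeking control. \emph{Automatica}, 42:889--903, 2006.

\bibitem{tnm08} Y. Tan, D. Ne\v si\'c, and I. Mareels. On the choice of dither in extremum seeking systems: a case study. \emph{Automatica}, 44:1446--1450, 2008.

\bibitem{tj} O. Trollberg and E. W. Jacobsen. Non-uniqueness of stationary solutions in extremum seeking control. arXiv:1802.08520, 2018.

\end{thebibliography}

\end{document}
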